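# What the Aggregate Reveals in Discriminator-Based Byzantine-Resilient Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning schemes ByITFL and LoByITFL guarantee that the federator learns nothing beyond a trust-weighted average of the users' updates. We ask how much this average reveals. Consider $q$ quantization levels, dimension $d=\Theta(q^2)$, a discriminator polynomial of degree $\tau$, and $n$ users whose independent entries each have entropy $H_\mu$. We show that the aggregate reveals $\min\{nH_\mu,(2\tau-1)\log q\}+o(\log q)$ bits per coordinate, whereas an unweighted sum reveals at most $\frac12\log n+O(1)$. Privacy has an all-or-nothing threshold at $n^\star=(2\tau-1)\log q/H_\mu$ users. Below it, a passive federator can recover every secret trust score and almost every entry of every update from one iteration. Above it, the leakage per entry vanishes. For $\tau\ge3$ we also give a near-linear-time attack on the trust scores that needs no model of the data. Finally, we determine the exponent of the dither needed to remove the excess leakage.

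## I. Introduction

In federated learning (FL), a federator trains a model from updates that users compute on their own data. Individual updates can disclose that data, so private aggregation protocols release only their sum [1]. This is useful because a sum of many independent updates says little about any one of them, as quantified by Elkordy et al. [2].

A sum offers no protection against Byzantine users. FLTrust [3] therefore weights each update by a trust score, obtained by applying a *discriminator function* to its cosine similarity with a reference update. Xia, Hofmeister, Egger and Bitar [4] make this rule information-theoretically private. Their schemes, ByITFL and LoByITFL, quantize the updates, choose a polynomial discriminator, and evaluate the weighted average exactly on secret shares. Their privacy guarantee is conditional on that average.

This leaves a question: *does the trust-weighted average hide the updates as a sum does?* A quantized entry has a few bits, while an exact trust score has about $2\tau\log q$ bits. Each coordinate of the aggregate is therefore a knapsack sum with long weights, and it may determine its summands. However, the weights are secret, depend on the updates, and lie in a thin set of polynomial values.

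Several works study related inversion problems. Lattice algorithms for the hidden subset sum problem [5], [6] have been applied to gradient inversion [7] and to decentralized FL, where colluding nodes see several different mixtures [8]. The proven guarantees in [6] require random weights of $\Omega(n^2)$ bits. The leakage of order-statistic rules such as the trimmed mean is studied in [9].

The closest results are those of Merhav [10] and of Behr and Munk [11]. Merhav, following Sasamoto, places the decoding threshold of a subset sum at the source entropy when the weights are *known and uniformly random*. Behr and Munk separate finite-alphabet sources from one mixture with unknown weights. Their reconstruction requires the mixture to be injective on all input vectors, and $n$ prescribed input vectors to occur. For independent fair signs, the latter restricts $n$ to about $\log d$.

We determine the threshold for the secret, structured weights of [4] and give an attack that reaches it. For fair signs, the attack separates $(\tau-\frac12-\epsilon)\log d$ users, with weights of only $O(n)$ bits. To our knowledge, the leakage of this aggregate has not been quantified before. Our results do not contradict the guarantee of [4], since they concern the quantity on which it is conditioned.

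## II. System Model and Preliminaries

Logarithms are to base two. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\|z\|_0$ for the number of nonzero entries of $z$. A vector is *constant* if it is a multiple of $\mathbf 1$. Limits are taken as $q\to\infty$, and "whp" means with probability $1-o(1)$.

### A. Federated Learning Model

We consider one iteration of [4]. User $i$ normalizes its update to a unit vector $\tilde u_i$ and stochastically rounds $q\tilde u_i$ to $\bar u_i\in\mathbb Z^d$. Let $U$ be the matrix with rows $\bar u_1,\dots,\bar u_n$ and columns $U_1,\dots,U_d$. The federator's quantized update $\bar u_0$ is fixed and public.

The discriminator $h$ is a fixed rational polynomial of degree $\tau\ge1$. After scaling, which leaves the aggregate unchanged, it has integer coefficients. Evaluating it exactly at the quantized cosine similarity gives the integer trust scores
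$$w_i=W(s_i),\qquad s_i=\langle\bar u_0,\bar u_i\rangle,\qquad W(x)=q^{2\tau}h(x/q^2).$$
The aggregate is
$$\nu=\frac{\Sigma_2}{\Sigma_1},\qquad \Sigma_1=\sum_i w_i,\qquad \Sigma_2=\sum_i w_i\bar u_i .$$
Thus $\nu_j=\langle a,U_j\rangle$, where $a_i=w_i/\Sigma_1$ are the *normalized trust scores*. In the negligible event $\Sigma_1=0$, we divide by $1$ instead.

We take $d=\Theta(q^2)$, so that a typical quantized entry has constant size, and $2\le n\le q^{o(1)}$. The following assumptions hold throughout, uniformly in $i$.

- **(A1)** $\|\bar u_0\|_2=O(q)$. The entries of $U$ are independent. Each ranges over an interval of length $O(1)$ and has absolute value at most $B=q^{o(1)}$.
- **(A2)** $\sum_{j:\bar u_{0j}\ne0}\big(1-\max_x\Pr(\bar u_{ij}=x)\big)=\Omega(d)$.
- **(A3)** The mean similarity $\rho_i=\mathbb E s_i/q^2$ satisfies $|\rho_i|=O(1)$, $h(\rho_i)>0$, and $|h^{(k)}(\rho_i)|=\Omega(1)$ for $0\le k\le\tau$.

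These assumptions allow the real updates to be *fixed*, with all randomness coming from the quantizer. The cubic chosen in [4] has positive coefficients, so it satisfies (A3) for all bounded $\rho_i\ge0$.

A sharp threshold requires a prior. In the **homogeneous model** we additionally assume
$$\bar u_{ij}=g_j+\xi_{ij}.$$
Here $g\in\mathbb Z^d$ is a fixed common component, and the $\xi_{ij}$ are i.i.d. with a fixed law $\mu$ of finite support $A\subset\mathbb Z$, $|A|\ge2$. Let $H_\mu$ be the entropy of $\mu$ and $H_2=-\log\sum_x\mu(x)^2\le H_\mu$ its collision entropy. We set
$$C=(2\tau-1)\log q,\qquad n^\star=C/H_\mu .$$

### B. Threat Model and Attack Goals

All parties follow the protocol, and no user colludes with the federator. The federator sees $\nu\in\mathbb Q^d$ and wants to recover $U$ up to one permutation of its rows. Our attacks do not know $g$.

In [4] the quotient is computed in $\mathbb F_p$ with $p>2nd^\tau q^{2\tau+1}=\Omega(q^{4\tau+1})$. Its numerators and denominator are whp at most $q^{2\tau+o(1)}$ in absolute value. For prime $p$, rational reconstruction therefore yields $\nu$ exactly.

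### C. Preliminaries

Besides the Hoeffding and Chernoff bounds and the divisor bound, we use three published results.

*1) Kolmogorov–Rogozin inequality [12]:* For independent integer random variables $X_j$,
$$\max_v\Pr\Big(\sum_jX_j=v\Big)=O\Big(\Big[\sum_j\big(1-\max_x\Pr(X_j=x)\big)\Big]^{-1/2}\Big).$$

*2) Vinogradov's mean value theorem [13], [14]:* Put $r=\tau(\tau+1)/2$. The system $\sum_{l=1}^r(x_l^k-y_l^k)=0$, $k\in[\tau]$, has at most $L^{r+o(1)}$ integer solutions in $[-L,L]^{2r}$. By Cauchy–Schwarz, the same bound holds for any right-hand sides.

*3) Concentration in product spaces [15]:* If $Q$ is a product probability measure on $A^n$, and $S,S'\subseteq A^n$ are at Hamming distance at least $t$, then
$$Q(S)Q(S')\le e^{-t^2/n}.\tag{1}$$

## III. Main Results

Throughout, $\epsilon\in(0,\frac12)$ is fixed.

### A. Leakage of the Aggregate

**Theorem 1.** *In the homogeneous model:*

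1. $I(U;\nu)/d=\min\{nH_\mu,C\}+o(\log q)$.
2. *If $n\le(1-\epsilon)n^\star$, then $I(\bar u_i;\nu)/d=H_\mu-o(1)$ for every $i$.*
3. *If $n\ge(1+\epsilon)n^\star$, then $I(\bar u_i;\nu)/d=o(1)$ for every $i$. Moreover, the best of any $n$ estimates computed from $\nu$ agrees with $\bar u_i$ in an expected fraction of at most $\max_x\mu(x)+o(1)$ of the coordinates.*

*Proof:* See Appendix B.

### B. Reconstruction up to the Threshold

Mutual information ignores a small number of missing bits, such as the trust scores. Theorem 1 therefore does not yet give an attack. The *difference attack* of Section IV finds those bits.

**Theorem 2.** *In the homogeneous model, let $n\to\infty$ with $n\le(1-\epsilon)n^\star$. Given $\nu,\mu,h,q,n,\epsilon$, the difference attack:*

1. *whp outputs $\{a_1,\dots,a_n\}$ exactly, and all but $d^{1-\Omega(1)}$ columns of $U$, up to one permutation of the users;*
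2. *whp outputs every column correctly if $n\log|A-A|\le(1-\epsilon)C$; and*
3. *runs in time $d^{O(\log d)}$ in general, and in time $d^{O(1)}$ if $nH_2\le(2-\epsilon)\log d$. In the latter case it finds the trust scores in time $d^{2+o(1)}$.*

*Proof:* See Appendix C.

Table I compares the resulting bounds. When $\rho_i$ is bounded below by a positive constant, the ReLU discriminator of [3] agrees with $h(x)=x$ except with probability $q^{-\omega(1)}$. An exact evaluation of it is thus covered by $\tau=1$.

**Table I.** Leakage in the homogeneous model, to leading order.

| Aggregation rule | Bits per coordinate | Polynomial-time attack reaches |
|---|---|---|
| Unweighted sum | at most $\frac12\log n+O(1)$ | not applicable |
| ReLU or linear | $\min\{nH_\mu,\log q\}$ | $n^\star$ |
| Quadratic | $\min\{nH_\mu,3\log q\}$ | $n^\star$ |
| Cubic of [4] | $\min\{nH_\mu,5\log q\}$ | at least $\frac45n^\star$ |

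### C. Reconstruction without a Model of the Data

Call coordinate $j$ an *anchor* for user $i$ if $U_j=\pm e_i$. Coordinates with one active source are also used in [11]. Here the polynomial lets the federator recognize them even when the mixture is far from injective.

**Theorem 3.** *Assume only (A1)–(A3), with $\tau\ge3$, and suppose that whp every user has an anchor. Fix $\eta>0$. Then whp the root attack of Section V:*

1. *outputs $\{a_1,\dots,a_n\}$ exactly, in time $O(d^{1+\eta})$, using only $\nu,h,q$; and*
2. *recovers all but $d^{1-\Omega(1)}$ of the columns that lie in $T+\mathbb Z\mathbf 1$, up to one permutation of the users, in additional time $(d+|T|)q^{o(1)}$. Here $T\subset\mathbb Z^n$ is any given permutation-invariant set with entries $O(B)$ and $|T|\le2^{(1-\epsilon)C}$.*

*Proof:* See Appendix D.

This holds for every $n\le q^{o(1)}$. For example, $T$ can consist of all vectors in $\{0,\pm1\}^n$ with at most $(1-\epsilon)C/\log(2n+1)$ nonzero entries.

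### D. Removing the Excess Leakage

For fixed $\kappa\ge0$, let $K=\lfloor q^\kappa\rfloor-1$, and let $Z$ be a secret independent vector, uniform on $\{-K,\dots,K\}^d$. Consider releasing $\nu_\kappa=(\Sigma_2+Z)/\Sigma_1$. Note that $\nu_0=\nu$.

**Theorem 4.** *Whp $\|\nu_\kappa-\nu\|_\infty=O(q^{\kappa-2\tau}/n)$. In the homogeneous model:*

1. *If $\kappa<2\tau-1$, Theorem 1 holds for $\nu_\kappa$, with $C$ replaced by $C_\kappa=(2\tau-1-\kappa)\log q$ and $n^\star$ by $C_\kappa/H_\mu$.*
2. *If $2\tau-1<\kappa\le2\tau$, then $I\big(U;\nu_\kappa\mid\sum_i\bar u_i\big)\le d\,q^{2\tau-1-\kappa+o(1)}=o(d)$.*

*Proof:* See Appendix B.

Thus a perturbation far smaller than one quantization step brings the leakage per coordinate down to that of the unweighted sum.

## IV. The Difference Attack

Changing one user's entry by $k$ shifts a coordinate of $\nu$ by $ka_i$. The attack looks for the shifts under which the distribution of the coordinates best overlaps itself. For a finitely supported function $f$ on an abelian group, define its autocorrelation $R_f(v)=\sum_yf(y)f(y+v)$.

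### A. Removing the Common Component

Let $\psi(x)=\langle a,x\rangle\bmod1$, a homomorphism from $\mathbb Z^n$ to $\mathbb Q/\mathbb Z$. Since $\sum_ia_i=1$, the federator can compute
$$y_j=\nu_j\bmod 1=\psi(\xi^j),\qquad \xi^j=(\xi_{1j},\dots,\xi_{nj}).$$
For a candidate value $\sigma$ of $s=(s_1,\dots,s_n)$, let $\psi_\sigma$ be the corresponding map and $P_\sigma$ the image of $\mu^{\otimes n}$ under it.

### B. Estimating an Autocorrelation

*Pair counting.* If $nH_2\le(2-\epsilon)\log d$, put $\pi=\mu^2/\|\mu\|_2^2$, $c=2^{-nH_2}$, $d'=\lfloor d/2\rfloor$, and
$$\hat R(v)=\frac{N(v)}{c\,d'^2},\qquad N(v)=\#\{(j,j'):j\le d'<j'\le2d',\ y_{j'}-y_j=v\}.$$

*Minimum distance.* Otherwise put $\pi=\mu$ and use Yatracos' estimator [16]. The candidates are the integer vectors $\sigma\in[-q^3,q^3]^n$ with $\sum_iW(\sigma_i)\ne0$. Choose $\hat\sigma$ to minimize the largest discrepancy between $P_{\hat\sigma}$ and the empirical law of the $y_j$ over the sets $\{y:P_\sigma(y)>P_{\sigma'}(y)\}$. Put $\hat R=R_{\sqrt{P_{\hat\sigma}}}$.

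### C. Reading off the Trust Scores

Let $\beta(k)=R_{\sqrt\pi}(k)$ and $\beta^\star=\max_{k\ne0}\beta(k)\in(0,1)$. Let $\beta'<\beta^\star$ be the maximum of $(\beta^\star)^2$ and all values $\beta(k)$ below $\beta^\star$. Take the $n$ smallest $v\in(0,1)$ with $\hat R(v)>(\beta^\star+\beta')/2$, and divide them by their sum. These are the estimated scores.

### D. Table Lookup

Order the scores arbitrarily and tabulate $\psi$ on a permutation-invariant set $T$. For each $j$, find $x\in T$ with $\psi(x)=\nu_j\bmod1$, and output the column
$$x+(\nu_j-\langle a,x\rangle)\mathbf 1.$$
We take $T=A^n$ under the condition of Theorem 2, item 2. Otherwise we take $T=\{x:\mu^{\otimes n}(x)\ge2^{-(1-\epsilon/2)C}\}$.

## V. The Root Attack

At an anchor, the entry of $\Sigma_2$ is a value of $W$ up to sign. A combination of several trust scores is very unlikely to have this form. We may assume $\eta\le1/(6\tau)$.

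### A. Testing for Polynomial Values

Compute the least common denominator $D$ of the entries of $\nu$. Mark a nonzero value $|\nu_j|$ if the equation $W(x)=tD|\nu_j|$ has an integer root for some positive integer $t\le q^\eta$.

### B. Pruning and Lookup

Discard every marked value that equals $k$ times another marked value for some integer $k\ge2$. Output the remaining values as the scores, and apply Section IV-D.

**Remark 1.** The quantizer itself creates anchors. Put $p_{ij}=q|\tilde u_{ij}|$, and call $j$ *quiet* if $\sum_ip_{ij}\le\frac12$. A quiet coordinate is an anchor for $i$ with probability $p_{ij}\prod_{l\ne i}(1-p_{lj})\ge p_{ij}/2$. All users therefore have anchors whp if $\min_i\sum_{j\text{ quiet}}p_{ij}-2\ln n\to\infty$.

## VI. Discussion

### A. Choice of the Discriminator Function

Replacing ReLU by a cubic multiplies $n^\star$ by five. The experiments in [4] use $q=1024$, $\tau=3$ and $40$ users. For these values $C=50$ bits, so updates with one bit of entropy per entry would fall below the threshold. This comparison uses only the leading term. Our theorems are asymptotic, and we have not run the attacks on trained networks.

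### B. Implementing the Dither

In LoByITFL, the trusted third party can distribute authenticated shares of $Z$ during initialization. Users add them to their shares of $\Sigma_2$ before the final masking, which requires no further messages during training.

The small dither of Theorem 4 relies on homogeneity. The choice $\kappa=2\tau$ gives a bound for *every* joint law of updates with norms $O(q)$ and entries at most $B$. In that case $\|\Sigma_2\|_\infty=O(nBq^{2\tau})$, and so
$$I(U;\nu_\kappa)\le H(s)+H(\Sigma_2+Z)-H(Z)\le O(n\log q)+d\log(1+O(nB)).$$
Neither bound is a differential privacy guarantee.

## VII. Conclusion

An exactly computed trust-weighted average can carry $(2\tau-1)\log q$ bits about each coordinate of the updates. In the homogeneous model it discloses almost all of the updates when their entropy fits within this budget, and a vanishing fraction of each when it does not. Small dither removes the excess. It remains open whether polynomial time suffices all the way to $n^\star$ for $\tau\ge3$, and where the threshold lies when $q$ is much larger than $\sqrt d$.

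## Appendix

### A. Anticoncentration of the Trust Scores

Let $m_i=\lfloor\mathbb Es_i\rfloor$, $L=\lceil q\log q\rceil$ and $I_i=[m_i-L,m_i+L]\cap\mathbb Z$. Let $\mathcal W$ be the event that $s_i\in I_i$ for all $i$. The $s_i$ are independent. By (A1), (A2) and the Hoeffding and Kolmogorov–Rogozin inequalities,
$$\Pr(\mathcal W^c)=q^{-\omega(1)},\qquad\max_x\Pr(s_i=x)=O(1/q).\tag{2}$$
Independence and (2) persist after conditioning on any one column of $U$. Such conditioning removes one summand from each $s_i$ and moves its mean by $O(q)$.

By (A3) and Taylor's formula,
$$W(m_i+x)=\sum_{k=0}^\tau c_{k}x^k,\qquad |c_k|=\Theta(q^{2(\tau-k)}),\tag{3}$$
with coefficients depending on $i$. On $I_i$, the function $W$ is therefore positive and of order $q^{2\tau}$, and it is monotone with slope of order $q^{2\tau-2}$.

**Lemma 1.** *The following hold uniformly in $z\in\mathbb Z^n\setminus\{0\}$, $v$ and $K\ge0$, also conditionally on any one column.*

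(a) $\Pr(\mathcal W,\ |\langle w,z\rangle-v|\le K)=O(q^{-1}+K2^{-C})$.

(b) *If $\|z\|_0\ge2r$, then $\Pr(\mathcal W,\ \langle w,z\rangle=v)\le2^{-C}q^{o(1)}$.*

(c) *If $\tau\ge2$ and $\|z\|_0\ge2$, then $\sum_v\Pr(\mathcal W,\ \langle w,z\rangle=v)^2\le q^{-2+o(1)}$.*

The count in (b) adapts Daemen's binomial descent for Waring's problem in short intervals [17]. The count in (c) is Hua's classical fourth-moment argument.

*Proof:* (a) Choose $i$ with $z_i\ne0$ and condition on the other scores. By the slope bound, $O(1+K/q^{2\tau-2})$ values of $s_i$ remain. Apply (2).

(b) Let $f_i(\theta)=\sum_{x\in I_i}\Pr(s_i=x)\exp(2\pi\sqrt{-1}\,\theta W(x))$, so $|f_i|\le1$. By Fourier inversion, the probability is at most $\int_0^1\prod_i|f_i(z_i\theta)|\,d\theta$. Keep $2r$ factors with $z_i\ne0$. Hölder's inequality, periodicity and (2) bound the integral by
$$\max_i\int_0^1|f_i|^{2r}\le O(q^{-2r})\max_i N_i,$$
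where $N_i$ counts the solutions of $\sum_{l\le r}\big(W(m_i+x_l)-W(m_i+y_l)\big)=0$ in $[-L,L]^{2r}$.

Put $p_k=\sum_l(x_l^k-y_l^k)=O(L^k)$. The equation reads $\sum_{k=1}^\tau c_kp_k=0$. For $k<\tau$, the terms of index greater than $k$ total $O(q^{2(\tau-k-1)}L^{k+1})$. Given $p_1,\dots,p_{k-1}$, equation (3) thus leaves $O(1+L^{k+1}/q^2)=q^{k-1+o(1)}$ choices for $p_k$. The last value $p_\tau$ is determined by the others.

There are therefore at most $q^{(\tau-1)(\tau-2)/2+o(1)}$ vectors $(p_k)$. By Vinogradov's mean value theorem, each arises at most $q^{r+o(1)}$ times. The resulting exponent is
$$-2r+r+\tfrac12(\tau-1)(\tau-2)=-(2\tau-1).$$

(c) By Parseval and Cauchy–Schwarz, the sum is at most $\max_i\int_0^1|f_i|^4$. This is at most $O(q^{-4})$ times the number of solutions of $W(x_1)-W(x_2)=W(x_3)-W(x_4)$ in $I_i^4$. If $x_1=x_2$, monotonicity forces $x_3=x_4$. Otherwise $x_3-x_4$ divides the nonzero left side, which leaves $q^{o(1)}$ choices for it. Each choice gives an equation of degree $\tau-1\ge1$ in $x_4$. The count is at most $L^2q^{o(1)}$. ∎

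Call $z$ *small* if $\|z\|_\infty\le B\log q$, and *sparse* if $\|z\|_0\le2r$. Let $\mathcal G_K$ be the event that $\mathcal W$ holds and $|\langle w,z\rangle|>2K$ for all nonzero small sparse $z$. There are $q^{o(1)}$ such vectors. For $K\le q^\kappa$ with $\kappa<2\tau-1$, Lemma 1 gives $\Pr(\mathcal G_K^c)=q^{-\Omega(1)}$ and
$$\Pr(\mathcal G_K,\ |\langle w,z\rangle|\le2K)\le(K+1)2^{-C}q^{o(1)}\quad\text{for all small }z\ne0.\tag{4}$$

Write $\mathcal G=\mathcal G_0$. On $\mathcal G$, the vector $a$ is a probability vector with distinct entries. Hence $\psi(z)=0$ implies $\langle w,z-k\mathbf 1\rangle=0$ for an integer $|k|\le\|z\|_\infty$. It follows that
$$\Pr(\mathcal G,\ \psi(z)=0)\le2^{-C}q^{o(1)}\quad\text{for nonconstant $z$ with entries }O(B).\tag{5}$$
This bound also holds conditionally on one column.

**Lemma 2.** *Let $T$ be as in Theorem 3. Given the correct scores, the table lookup whp recovers all but $d^{1-\Omega(1)}$ of the columns in $T+\mathbb Z\mathbf 1$.*

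*Proof:* Since $T$ is permutation-invariant, reordering the scores only permutes the users. Condition on $U_j=x+k\mathbf 1$ with $x\in T$. The lookup finds some $x'\in T$ with $\psi(x'-x)=0$, and its output is correct if $x'-x$ is constant. By (5), the probability that $\mathcal G$ holds and the output is wrong is at most $|T|2^{-C}q^{o(1)}=q^{-\Omega(1)}$. Sum over $j$ and apply Markov's inequality. ∎

We also record a typical-set bound. Let $\pi$ be a fixed law with support $A$, let $b=\Theta(\log q)$, and let $kH(\pi)\le(1-\epsilon)b$. By Hoeffding's inequality, the set $T=\{x\in A^k:\pi^{\otimes k}(x)\ge2^{-(1-\epsilon/2)b}\}$ satisfies
$$|T|\le2^{(1-\epsilon/2)b},\qquad\pi^{\otimes k}(T)\ge1-q^{-\Omega(1)}.\tag{6}$$

### B. Proof of Theorems 1 and 4

Theorem 1 is the case $\kappa=0$ of Theorem 4, item 1. The distortion bound holds because $\Sigma_1=\Theta(nq^{2\tau})$ on $\mathcal W$. In the homogeneous model the $s_i$ are i.i.d., and all $m_i$ equal some $m$.

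*1) Reduction to one coordinate:* The vector $s$ takes $q^{O(n)}$ values, so $H(s)\le q^{o(1)}$. For such a value $\sigma$ and $0\le k\le n$, let
$$Y_k^\sigma=Z+\sum_{i\le k}W(\sigma_i)(\bar u_i-g).$$
Its coordinates are i.i.d., with a law that we call $\Pi_{k,\sigma}$. Put $Y_k=Y_k^s$ and $\Gamma(k)=\mathbb E\,H(\Pi_{k,s})$. We claim that
$$|H(Y_k\mid s)-d\,\Gamma(k)|\le q^{1+o(1)}.\tag{7}$$

Let $\ell_\sigma(y)=-\sum_j\log\Pi_{k,\sigma}(y_j)$. Given $s=\sigma$, the law of $Y_k$ is at most $\Pi_{k,\sigma}^{\otimes d}/\Pr(s=\sigma)$ pointwise. Its divergence from $\Pi_{k,\sigma}^{\otimes d}$ is thus at most $-\log\Pr(s=\sigma)$. Averaging gives
$$0\le\mathbb E\,\ell_s(Y_k)-H(Y_k\mid s)\le H(s).$$
For fixed $\sigma$, the variable $\ell_\sigma(Y_k^\sigma)$ is a sum of $d$ i.i.d. terms in $[0,O(n+\log q)]$. Hoeffding's inequality and a union bound give
$$\mathbb E\max_\sigma|\ell_\sigma(Y_k^\sigma)-dH(\Pi_{k,\sigma})|=O\big((n+\log q)\sqrt{dn\log q}\big),$$
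which proves (7).

Conditioning on $s$ changes a mutual information by at most $H(s)$. Given $s$, the vectors $\nu_\kappa$ and $Y_n$ determine each other, and $\bar u_n$ is independent of $Y_{n-1}$. Hence
$$\frac{I(U;\nu_\kappa)}d=\Gamma(n)-\Gamma(0)+o(1),\qquad\frac{I(\bar u_n;\nu_\kappa)}d=\Gamma(n)-\Gamma(n-1)+o(1).\tag{8}$$

*2) The function $\Gamma$:* Let $\kappa<2\tau-1$. Draw $x\sim\mu^{\otimes n}$ and $\zeta$ uniform on $\{-K,\dots,K\}$, independently of each other and of $s$. With $V_k=\zeta+\sum_{i\le k}w_ix_i$, we have $\Gamma(k)=H(V_k\mid s)$. By exchangeability,
$$\Gamma(k)-\Gamma(k-1)=I(x_1;V_k\mid s).$$
These increments lie in $[0,H_\mu]$, and by data processing they are nonincreasing.

Suppose $kH_\mu\le(1-\epsilon)C_\kappa$, and take $T$ from (6) with $\pi=\mu$ and $b=C_\kappa$. Decode $(x_1,\dots,x_k)$ as any $x'\in T$ with $|V_k-\sum_{i\le k}w_ix_i'|\le K$. By (4) and (6), the error probability is $q^{-\Omega(1)}$. Fano's inequality gives
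$$\Gamma(k)-\Gamma(0)=I(x_1,\dots,x_k;V_k\mid s)=kH_\mu-o(1).\tag{9}$$

For an upper bound, note that $\sum_{i\le k}x_i$ takes $O(n)$ values. On $\mathcal W$,
$$\Big|V_k-W(m)\sum_{i\le k}x_i\Big|\le K+q^{2\tau-1+o(1)}.\tag{10}$$
The event $\mathcal W^c$ contributes $q^{-\omega(1)}$ to $\Gamma(k)$. Therefore $\Gamma(k)-\Gamma(0)\le C_\kappa+o(\log q)$ for all $k\le n$. Since $\Gamma$ is nondecreasing and (9) holds for every fixed $\epsilon$, uniformly in $k\le n$,
$$\Gamma(k)-\Gamma(0)=\min\{kH_\mu,C_\kappa\}+o(\log q).\tag{11}$$

*3) The threshold:* Equations (8) and (11) give item 1 of Theorem 1. Below the threshold, (9) forces every increment to be $H_\mu-o(1)$, which gives item 2. Above it, take $k=\lfloor C_\kappa/H_\mu\rfloor$. Then
$$\Gamma(n)-\Gamma(n-1)\le\frac{\Gamma(n)-\Gamma(k)}{n-k}=\frac{o(\log q)}{\Omega(\log q)}=o(1).$$

If $\hat u$ is the best of $n$ estimates, then $I(\bar u_i;\hat u)\le o(d)+\log n$. Independence of the entries gives $\sum_jI(\bar u_{ij};\hat u_j)=o(d)$. An estimate independent of an entry is correct with probability at most $\max_x\mu(x)$, so the Pinsker and Jensen inequalities complete item 3.

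*4) Large dither:* Let $S=\sum_i\bar u_i$ and $2\tau-1<\kappa\le2\tau$. Then
$$I(U;\nu_\kappa\mid S)\le H(s)+H(Y_n\mid s,S)-H(Z).$$
On $\mathcal W$, the bound (10) confines each coordinate of $Y_n$, given $S$, to $2K+q^{2\tau-1+o(1)}$ values. The right side is thus at most $q^{o(1)}+d\log(1+q^{2\tau-1-\kappa+o(1)})$. This proves item 2 of Theorem 4. ∎

### C. Proof of Theorem 2

The main difficulty is to exclude false peaks at all shifts at once. There are too many shifts for a union bound, so we use concentration of measure.

**Lemma 3.** *Let $\pi$ be a fixed law with support $A$, and put $Q=\pi^{\otimes n}$ and $\beta=R_{\sqrt\pi}$. Suppose $n\to\infty$ and $nH(\pi)\le(1-\epsilon)C$. Then whp there is a set $\mathcal U\subseteq A^n$, with $Q(\mathcal U)=1-o(1)$, on which $\psi$ is injective and for which the following holds. If $F(\psi(x))=\sqrt{Q(x)}$ for $x\in\mathcal U$, and $F=0$ elsewhere, then uniformly in $v\in\mathbb Q/\mathbb Z$,*
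$$R_F(v)=\max_{z:\psi(z)=v}\ \prod_i\beta(z_i)+o(1).\tag{12}$$
*An empty maximum is zero.*

*Proof:* Let $\mathcal E$ be the set of $\Delta\in(A-A)^n$ with $\|\Delta\|_0\le\delta n$. Its size is at most $(e|A-A|/\delta)^{\delta n}$. Since $n=O(C)$, we can fix $0<\delta<\frac12\min_{x\in A}\pi(x)$ with $|\mathcal E|\le2^{\epsilon C/4}$.

Take $T$ from (6) with $b=C$, and keep only the vectors in which every letter of $A$ occurs more than $\delta n$ times. Still $Q(T)=1-o(1)$. For $x,x'\in T$ and $\Delta\in\mathcal E$, the vector $x+\Delta-x'$ is zero or nonconstant. Indeed, it is nonpositive at a position where $\Delta_i=0$ and $x_i=\min A$, and nonnegative at one where $\Delta_i=0$ and $x_i=\max A$.

Let $\mathcal U$ consist of the $x\in T$ such that
$$\psi(x+\Delta)=\psi(x')\ \Longrightarrow\ x+\Delta=x'\qquad\text{for all }x'\in T,\ \Delta\in\mathcal E.\tag{13}$$
By (5), a fixed $x\in T$ fails this condition with probability at most $\Pr(\mathcal G^c)+|T||\mathcal E|2^{-C}q^{o(1)}=o(1)$. Markov's inequality gives $Q(\mathcal U)=1-o(1)$ whp. Taking $\Delta=0$ shows injectivity. The rest of the proof is deterministic.

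We will use $R_{\sqrt Q}(z)=\prod_i\beta(z_i)$ and the Cauchy–Schwarz bound
$$|R_f(v)-R_{f'}(v)|\le(\|f\|_2+\|f'\|_2)\|f-f'\|_2.\tag{14}$$
If $\psi(z)=v$, then $R_F(v)\ge R_{1_{\mathcal U}\sqrt Q}(z)\ge R_{\sqrt Q}(z)-o(1)$. This is the lower bound in (12).

For the upper bound, fix $v$. Let $\mathcal V$ be the set of $x\in\mathcal U$ for which some $\phi(x)\in\mathcal U$ satisfies $\psi(\phi(x))=\psi(x)+v$. The map $\phi$ is well defined and injective, and
$$R_F(v)=\sum_{x\in\mathcal V}\sqrt{Q(x)Q(\phi(x))}.$$
Partition $\mathcal V$ into classes according to the displacement $\phi(x)-x$. If $x,x'\in\mathcal V$ are at Hamming distance at most $\delta n$, then $\Delta=x'-x\in\mathcal E$ and $\psi(\phi(x)+\Delta)=\psi(\phi(x'))$. Applying (13) to $\phi(x)$ shows that $x$ and $x'$ have the same displacement. Distinct classes are therefore more than $\delta n$ apart.

Put $\theta=e^{-\delta^2n/2}$. By (1), two disjoint unions of classes cannot both have mass greater than $\theta$. We claim that the classes other than a heaviest one have total mass at most $3\theta$. This is immediate if the heaviest has mass greater than $\theta$. Otherwise, a total mass above $3\theta$ would let us collect classes of mass in $(\theta,2\theta]$ and leave more than $\theta$, a contradiction.

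By Cauchy–Schwarz, these classes contribute at most $\sqrt{3\theta}=o(1)$ to $R_F(v)$. The heaviest class, with displacement $z$, contributes at most $R_{\sqrt Q}(z)$, and $\psi(z)=v$. ∎

We now show that both estimators whp satisfy
$$\sup_v|\hat R(v)-R_F(v)|=o(1).\tag{15}$$
The scores depend on the samples $\xi^j$. We therefore prove concentration for all candidates $\sigma$ simultaneously, and then substitute $\sigma=s$.

*1) Minimum distance:* Apply Lemma 3 with $\pi=\mu$. There are $2^{O(\log^2q)}$ candidates and test sets. By Hoeffding's inequality, whp the empirical law of the $\psi_\sigma(\xi^j)$ is within $d^{-1/3}$ of $P_\sigma$ on every test set, for every $\sigma$. Since $s$ is a candidate, $P_{\hat\sigma}$ and $P_s$ then differ by at most $2d^{-1/3}$ on every test set. One of these sets attains their total variation distance. Thus
$$\|\sqrt{P_{\hat\sigma}}-F\|_2^2\le\|P_{\hat\sigma}-F^2\|_1\le4d^{-1/3}+1-Q(\mathcal U)=o(1),$$
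and (14) gives (15).

*2) Pair counting:* Now $\sqrt Q=\mu^{\otimes n}/\sqrt c$. Also $H(\pi)=H_2-2D_{\mathrm{KL}}(\pi\|\mu)\le H_\mu$, so Lemma 3 applies.

The quantity $\|P_s\|_2^2$ is the probability that $\psi(x-x')=0$ for fresh independent $x,x'\sim\mu^{\otimes n}$. Constant differences contribute $c\sum_k\beta(k)^n=(1+o(1))c$. By (5), the expected contribution of the other differences on $\mathcal G$ is at most $2^{-C}q^{o(1)}\le c\,q^{-\Omega(1)}$. Hence $\|P_s\|_2^2=(1+o(1))c$ whp. Since $0\le F\le P_s/\sqrt c$,
$$\|P_s/\sqrt c-F\|_2^2\le\|P_s\|_2^2/c-Q(\mathcal U)=o(1).\tag{16}$$

It remains to compare $\hat R$ with $R_{P_s}/c$. Put $\Lambda=d'\sqrt c\ge d^{\epsilon/2}/3$ and $\alpha=\Lambda^{-1/3}$. We use the following Chernoff bound. A sum of independent variables in $[0,M]$, with mean at most $b$, deviates from its mean by more than $\alpha b$ with probability at most $2e^{-\alpha^2b/(3M)}$.

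Fix $\sigma$ with $\|P_\sigma\|_2^2\le2c$, so that $\|P_\sigma\|_\infty\le2\sqrt c$. Form $N(v)$ from the values $y_j=\psi_\sigma(\xi^j)$, and apply the bound three times.

- For each $y$, the count $\chi(y)=\#\{j\le d':y_j=y\}$ is at most $4\Lambda$. Here $M=1$ and $b=2\Lambda$.
- For each $v$, the sum $\sum_{j\le d'}P_\sigma(y_j+v)$ is within $2\alpha d'c$ of $d'R_{P_\sigma}(v)$. Here $M=2\sqrt c$ and $b=2d'c$.
- Condition on a first half satisfying these bounds. Then $N(v)=\sum_{d'<j'\le2d'}\chi(y_{j'}-v)$ is within $4\alpha\Lambda^2$ of its mean $d'\sum_{j\le d'}P_\sigma(y_j+v)$. Here $M=4\Lambda$ and $b=4\Lambda^2$.

Each application fails with probability at most $2e^{-\Lambda^{1/3}/3}$. Only $y$ in the support of $P_\sigma$ and $v$ in its difference set matter, so the union bound has $2^{O(\log^2q)}$ terms. Thus whp $\sup_v|\hat R(v)-R_{P_s}(v)/c|\le6\alpha$. Together with (14) and (16), this proves (15).

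*3) Recovery:* Let $\mathcal M$ be the finite set of $k>0$ with $\beta(k)=\beta^\star$. For $z\ne0$, the product $\prod_i\beta(z_i)$ equals $\beta^\star$ if $z=\pm ke_i$ with $k\in\mathcal M$, and it is at most $\beta'$ otherwise. By (12) and (15), the nonzero shifts that pass the test of Section IV-C are exactly $\pm ka_i\bmod1$, with $k\in\mathcal M$ and $i\in[n]$.

On $\mathcal G$, the $a_i$ are distinct and equal $(1+o(1))/n$. The $n$ smallest shifts in $(0,1)$ are therefore $(\min\mathcal M)a_i$, and normalization returns the scores.

By (6) and Markov's inequality, whp all but $d^{1-\Omega(1)}$ columns lie in $T+\mathbb Z\mathbf 1$. Lemma 2, with $\epsilon/2$ in place of $\epsilon$, gives item 1. For item 2, a union bound in (5) shows that whp no nonconstant $z\in(A-A)^n$ has $\psi(z)=0$.

*4) Complexity:* All rational scores and shifts have $O(\log q)$ bits. Pair counting takes time $d^{2+o(1)}$. The table takes time $|A|^nq^{o(1)}=d^{O(1)}$. The minimum-distance search takes time $q^{O(n)}\le d^{O(\log d)}$. ∎

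### D. Proof of Theorem 3

*1) The denominator:* Let $\gamma=\gcd(w_1,\dots,w_n)$. On $\mathcal W$, every $\nu_j$ is an integer multiple of $\gamma/\Sigma_1$. If all users have anchors, every $w_i/\Sigma_1$ occurs among the $|\nu_j|$. Hence $D=\Sigma_1/\gamma$.

We show that $\gamma\le q^\eta$ whp. Condition on $s_1\in I_1$. The integer $w_1$ has $q^{o(1)}$ divisors. Fix a divisor $M>q^\eta$, and suppose that $M$ divides $W$ at $\tau+1$ distinct integers $x_0,\dots,x_\tau$. By Lagrange interpolation, $M$ divides
$$h_\tau\prod_{k<l}(x_l-x_k)\ne0,$$
where $h_\tau$ is the leading coefficient of $h$. These integers therefore span an interval of length $\Omega(q^{\eta/r})$. It follows that $M$ divides $W(x)$ for only $O(Lq^{-\eta/r})$ points $x\in I_2$. By (2) and a union bound over $M$,
$$\Pr(\mathcal W,\ \gamma>q^\eta)\le q^{-\eta/r+o(1)}.$$

*2) No false marks:* Suppose that $\mathcal W$ holds, $D=\Sigma_1/\gamma$ and $\gamma\le q^\eta$. If a column with value $z$ causes a mark, then $\langle w,z\rangle$ belongs to the deterministic set
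$$\mathcal S=\{\pm t'W(x)/t:\ x\in\mathbb Z,\ t,t'\in\mathbb Z\cap[1,q^\eta]\}.$$
On $\mathcal W$, it also belongs to an interval $J_z$ of length $q^{2\tau-1+o(1)}$ that depends only on $z$.

If $|W(x)-v|\le\ell$, then $x$ is within $\ell^{1/\tau}$ of a complex root of $W-v$. Apply this with $\ell=q^{2\tau-1+\eta+o(1)}$ for each choice of $t,t'$ and sign. Since $\eta\le1/(6\tau)$,
$$|\mathcal S\cap J_z|\le q^{2\eta+(2\tau-1+\eta)/\tau+o(1)}\le q^{2-1/(2\tau)}.$$

There are $q^{o(1)}$ possible column values with $2\le\|z\|_0\le2r$. For each of them, Cauchy–Schwarz and Lemma 1(c) give
$$\Pr(\mathcal W,\ \langle w,z\rangle\in\mathcal S)\le q^{-1/(4\tau)+o(1)}.$$
Whp none of these values causes a mark.

For columns with more than $2r$ nonzero entries, condition on the column and apply Lemma 1(b). Summing over all $d$ columns bounds the probability of a mark by
$$d\cdot q^2\cdot q^{-(2\tau-1)+o(1)}=q^{5-2\tau+o(1)},$$
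which is $o(1)$ because $\tau\ge3$.

*3) Recovery:* Whp every mark therefore comes from a column with one nonzero entry, and equals $ka_i$ for a positive integer $k$. Every $a_i$ is marked, through its anchor with $t=\gamma$. Pruning thus removes all marks with $k\ge2$.

It could remove $a_i$ only if $w_i=kw_l$ for some $l\ne i$ and integer $k\ge2$. On $\mathcal W$ this forces $k=O(1)$, so $e_i-ke_l$ is small and sparse, and $\mathcal G$ excludes it. The output is exactly $\{a_1,\dots,a_n\}$.

There are at most $dq^\eta$ root tests, each taking time polynomial in $\log q$. Whp at most $nB$ distinct values are marked, so pruning takes time $q^{o(1)}$. This proves item 1, and Lemma 2 gives item 2. ∎
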